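# Splitting and successive calibration method for compressed sensing with semicontinuous variables and cardinality constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose a splitting and successive calibration (SSC) method for least squares problems with semicontinuous variables and a cardinality constraint. It recovers sparse signals in polynomial time beyond the sharp limit of $\ell_1$ minimization. For the restricted isometry constant, that limit is $\delta_{2K}=1/\sqrt2$. SSC recovers every $K$-sparse signal stably when $\delta_{2K}\le0.72$. Under a planted vector conjecture, no polynomial-time method can do so for $\delta_{2K}\ge0.745$, even for semicontinuous signals. For matrices of spectral norm at most one, we obtain matching bounds. SSC succeeds when the lower isometry constant is below a variational constant $\theta^*\in[7/8,1)$, and under the same conjecture recovery is hard above $\theta^*$. The $\ell_1$ limit for this class is $2\sqrt2-2\approx0.828$.

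## 1. Introduction

This paper is concerned with the problem

$$
{\rm(P)}\qquad\min\ \tfrac12\|Ax-d\|^2\quad{\rm s.t.}\quad\|x\|_0\le K,\quad x_i\in\{0\}\cup[a_i,b_i],\quad i=1,\dots,n,
$$

where $0<a_i<b_i$. Bai, Liang and Yang [2] proposed a splitting method, SSAL, for a class of problems containing (P). It alternates between a convex program and a closed-form projection onto the feasible set. They proved stationarity of accumulation points under assumptions on the iterates, and observed accurate signal recovery in experiments. This raises a basic question: for which matrices can the signal be recovered, and (P) solved globally, in polynomial time?

The usual measure is the restricted isometry constant $\delta_{2K}$, defined in Section 2. A $K$-sparse signal is determined by its measurements whenever $\delta_{2K}<1$. Candès [5] showed that $\ell_1$ minimization finds it when $\delta_{2K}<\sqrt2-1$. Cai and Zhang [4] reached $\delta_{2K}<1/\sqrt2$, and examples of Davies and Gribonval [6] show that $\ell_1$ minimization can go no further. The latter authors also found the sharp $\ell_1$ limit, $2\sqrt2-2$, for the lower isometry constant of matrices of unit spectral norm.

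The known guarantees for thresholding and splitting methods require stronger conditions or are local [1, 11, 16]. Minimizing $\ell_q$ with small $q$ tolerates larger constants [8], but no efficient algorithm for it is known. On the negative side, Lin, Mirrokni and Woodruff [14] proved conditional hardness of approximate sparse least squares in terms of the restricted condition number. Their result does not give a threshold for recovery. To our knowledge, no polynomial-time guarantee was known beyond either $\ell_1$ limit.

We show that neither limit is the limit of efficient computation.

| Constant | Limit of $\ell_1$ | Polynomial time (Theorem 4.1) | Conditionally hard (Theorem 5.2) |
|---|---|---|---|
| $\delta_{2K}$ | $0.7071\ldots$ | $\le0.72$ | $>(7+4\sqrt2)/17=0.7445\ldots$ |
| lower constant, $\Vert A\Vert\le1$ | $0.8284\ldots$ | $<\theta^*$, where $\theta^*\ge0.875$ | $>\theta^*$ |

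The algorithmic results are unconditional, while the lower bounds rest on Conjecture 5.1. The degree of the polynomial running time is large, so the contribution is theoretical.

The method works with a semidefinite relaxation having a mean and a covariance. A large eigenvalue of the covariance indicates a direction that can be guessed. If all eigenvalues are small, a Gaussian vector with this covariance is a second approximate null vector of $A$. Adding it to the current error produces a vector too concentrated to satisfy the isometry condition, unless the error is small.

Several tools are borrowed. The relaxation uses the perspective inequality for semicontinuous variables [9]. Forcing a model to agree with the truth on adaptively chosen tests comes from [17, 10], and its use with matrix entropy from [13]. The dichotomy between guessing and weak correlation is in the spirit of [3]. Random sparsification goes back to Maurey, and a related representation is central to [4].

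Section 2 describes the two classes of matrices. Section 3 gives calibration conditions under which a relaxed solution is close to the signal. Section 4 presents SSC and proves its convergence. Section 5 contains the lower bounds, and Section 6 concludes.

### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_*$ for the trace norm, and $\|y\|_{(2K)}$ for the Euclidean norm of the $2K$ entries of $y$ largest in magnitude. The all-ones vector is $e$, the entrywise product is $\circ$, and $G=A^TA$. The letter $\xi$ denotes a standard normal variable independent of everything else. Constants in $O(\cdot)$ are absolute.

## 2. Two classes of measurement matrices

### 2.1. Restricted isometries

The constant $\delta_{2K}$ is the least $\delta$ such that
$$(1-\delta)\|v\|^2\le\|Av\|^2\le(1+\delta)\|v\|^2$$
for all $2K$-sparse $v$. Our first condition is

**(A)** $\delta_{2K}\le0.72$.

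### 2.2. Matrices of spectral norm at most one

This class contains the matrices with orthonormal rows used in [2]. Its threshold is defined by a scalar problem.

A *profile* is a finitely supported random pair $(J,X)$, with $X$ real. Put $m=E[X|J]$, $\sigma^2={\rm Var}(X|J)$ and $\rho=\Pr(X\ne0)$. We require $E\sigma^2>0$. Define

$$
Z_t=(X-m)\cos t+\sigma\xi\sin t,\qquad
\theta(J,X)=\max_t\ \sup_{\substack{0\le p\le1\\ Ep\le2\rho}}\frac{E[pZ_t^2]}{E\sigma^2},
$$

where $p$ ranges over random variables. Let $\theta^*$ be the infimum of $\theta(J,X)$ over all profiles. Our second condition, for a fixed $0<\theta<\theta^*$, is

**(B)** $\|A\|\le1$, and $\|Av\|^2\ge(1-\theta)\|v\|^2$ for all $2K$-sparse $v$.

**Proposition 2.1.** $7/8\le\theta^*<1$.

*Proof.* Let $J$ be constant and $X$ Bernoulli with mean $1/4$. Then $2\rho=1/2$, and $Z_t\neq0$ almost surely for each $t$. Continuity in $t$ gives $\theta(J,X)<1$.

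For the lower bound, take any profile and $\tan t=0.3$. Condition on $J$. We may ignore values of $J$ with $\sigma=0$. Put $\beta=m^2/\sigma^2$. The Cauchy–Schwarz inequality gives $\Pr(X=0|J)\le1/(1+\beta)$.

Take $p=1$ when $X\ne0$, and give $p$ conditional mean $\min(\beta,1)$ when $X=0$. Then $Ep\le2\rho$. Since $\xi$ is symmetric, it suffices to arrange, for $\beta\le1$, that

$$
D:=E\big[(1-p)(\sqrt\beta+0.3\xi)^2\mid J,X=0\big]\le\frac{1.09}{8}(1+\beta).\tag{2.1}
$$

Above its upper quartile, $\xi$ has conditional first and second moments $1.2711\ldots$ and $1.8573\ldots$. Below it they are $-0.4237\ldots$ and $0.7142\ldots$.

If $\beta\le1/4$, take $p=4\beta$ above the quartile and $p=0$ below. Since $\beta^{3/2}\ge0.6\beta-0.032$,
$$D\le0.09+0.84\beta-0.76\beta^{3/2}-\beta^2\le0.115+0.384\beta-\beta^2.$$
If $\beta\ge1/4$, take $p=1$ above and $p=(4\beta-1)/3$ below. Since $\sqrt\beta\ge(1+2\beta)/3$ on $[1/4,1]$,
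$$D\le(1-\beta)(\beta-0.254\sqrt\beta+0.0643)\le(1-\beta)(0.831\beta-0.02).$$
Completing the square verifies (2.1) in both cases. ∎

From now on $L=1.72$. We put $\mu=0.28$ under (A) and $\mu=1-\theta$ under (B). In both cases $\mu\|v\|^2\le\|Av\|^2\le L\|v\|^2$ for $2K$-sparse $v$.

## 3. The calibration conditions

Fix a small $\eta>0$, and assume $K\ge1/\eta$ and $n>2K$. Given an estimate $\hat x$, let $V_i$ consist of $0$ and the multiples of $\eta/n$ within distance one of $\hat x_i$. In this section the unknown $K$-sparse vector $x^*$ satisfies

$$
x_i^*\in V_i,\qquad\|x^*-\hat x\|<1,\qquad\|Ax^*-d\|<\eta.\tag{3.1}
$$

Section 4 arranges this by scaling and rounding.

A *relaxed solution* $\nu$ consists of probability laws $P_i$ on $V_i$ and a matrix $\Sigma\succeq0$. Let $m_i$ and $\sigma_i^2$ be the mean and variance of $P_i$, and let $z_i=1-P_i(0)$. We require $\Sigma_{ii}=\sigma_i^2$ and

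$$
\sum_i z_i\le K,\qquad{\rm tr}\,\Sigma+\|m-\hat x\|^2\le1,\qquad{\rm tr}(G\Sigma)+\|Am-d\|^2\le\eta^2,\tag{3.2}
$$

$$
G\circ(\Sigma+mm^T)\preceq(L+\eta)\,{\rm Diag}(\sigma_i^2+m_i^2).\tag{3.3}
$$

These conditions define a compact convex set $\mathcal C$ in the variables $P_i$ and $\Sigma+mm^T$. The point mass $\nu^*$ at $x^*$ belongs to $\mathcal C$. Indeed, (3.3) follows from $\|A(u\circ x^*)\|^2\le L\|u\circ x^*\|^2$ for all $u$.

Put $\beta_i=m_i^2/\sigma_i^2\in[0,\infty]$, with $0/0=0$. The perspective inequality $m_i^2\le z_i(m_i^2+\sigma_i^2)$ gives

$$
(1-z_i)\min(\beta_i,1)\le z_i,\qquad\sum_i\min(\beta_i,1)\le2K.\tag{3.4}
$$

A *test* at $\nu$ is a function

$$
\varphi(x)=(x-m)^TB(x-m)+\ell^T(x-m)+\frac1K\sum_i\varphi_i(x_i)+{\rm const},
$$

where $\|B\|$, $\|\ell\|$ and all $\max_{V_i}|\varphi_i|$ are $O(1)$. Its formal expectation $\varphi[\nu']$ at any $\nu'\in\mathcal C$ is computed from the moments and marginals of $\nu'$, with the coefficients of $\varphi$ held fixed. It is affine in $\nu'$, and $\varphi[\nu^*]=\varphi(x^*)$. We say that $\nu$ is *calibrated* for $\varphi$ if
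$$|\varphi[\nu]-\varphi(x^*)|\le\eta.$$

**Theorem 3.1.** *Assume (A) or (B). From any $\nu\in\mathcal C$ one can construct, without knowing $x^*$, at most six tests with the following property. If $\nu$ is calibrated for all of them, then $\|x^*-m\|^2\le C_0\eta^{1/4}$. The constant $C_0$ is absolute under (A) and depends only on $\theta$ under (B).*

Three tests are common to both cases:
$$\|x-m\|^2,\qquad u^T(x-m),\qquad(u^T(x-m))^2,$$
where $u$ is a unit leading eigenvector of $\Sigma$. Put $h=x^*-m$, and let $g\sim N(0,\Sigma)$. Calibration, (3.1) and (3.2) give

$$
\|h\|^2={\rm tr}\,\Sigma+O(\eta),\quad\|\Sigma\|\le\eta+\eta^2,\quad\|Ah\|\le2\eta,\quad E\|Ag\|^2\le\eta^2.\tag{3.5}
$$

It remains to bound ${\rm tr}\,\Sigma$, which we may assume positive. We use $E\|g\|^4\le3$ and the Gaussian Poincaré inequality

$$
{\rm Var}\,f(g)\le\|\Sigma\|\,E\|\nabla f(g)\|^2.\tag{3.6}
$$

### 3.1. Proof under condition (B)

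Let $J$ be uniform on $\{1,\dots,n\}$, and let $X$ have law $P_J$. This is a profile with $\rho\le K/n$ and $nE\sigma^2={\rm tr}\,\Sigma$. Choose an angle $t$ attaining $\theta(J,X)$. Put $\omega=\eta^{1/4}/\sqrt K$ and

$$
p(y)=\min\{1,(|y|-\tau)_+/\omega\}^2,
$$

where $\tau\ge-\omega$ is chosen so that $nEp(Z_t)=2K$. Then $2K\tau_+^2\le nEZ_t^2\le1$.

For any random variable $\tilde p\in[0,1]$, we have pointwise
$$(\tilde p-p(Z_t))(Z_t^2-\tau_+^2)\le\tilde p\,(2\tau_+\omega+\omega^2).$$
Take expectations and maximize over $\tilde p$ with $nE\tilde p=2K$. This gives

$$
nE[p(Z_t)Z_t^2]\ge\theta^*\,{\rm tr}\,\Sigma-O(\eta^{1/4}).\tag{3.7}
$$

With $y_i(x)=(x_i-m_i)\cos t+\sigma_i\xi\sin t$, the remaining tests are
$$\frac1K\sum_iE\,p(y_i(x)),\qquad\sum_iE\big[(1-p(y_i(x)))\,y_i(x)^2\big].$$
The second is a test because each summand is at most $(\tau_++\omega)^2=O(1/K)$.

Let $y=h\cos t+g\sin t$ and $N=\sum_ip(y_i)$. By (3.5), $E\|y\|^2={\rm tr}\,\Sigma+O(\eta)$. Calibration and (3.7) therefore give

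$$
EN\le(2+\eta)K,\qquad E\sum_ip(y_i)y_i^2\ge\theta^*\,{\rm tr}\,\Sigma-O(\eta^{1/4}).\tag{3.8}
$$

Since $|p'|^2\le4p/\omega^2$, inequality (3.6) gives ${\rm Var}\,N=O(\sqrt\eta K^2)$. Hence $E(N-2K)_+^2=O(\sqrt\eta K^2)$.

By (B), $0\preceq I-G\preceq I$, and every principal submatrix of $I-G$ of order $2K$ has norm at most $\theta$. Writing $y=(I-G)y+Gy$, we obtain $\|y\|_{(2K)}\le\sqrt\theta\|y\|+\|Ay\|$. Consequently

$$
\sum_ip(y_i)y_i^2\le\big(\sqrt\theta\|y\|+\|Ay\|\big)^2+\frac{(N-2K)_+}{2K}\|y\|^2.
$$

By (3.5) and the Cauchy–Schwarz inequality, the right side has expectation at most $\theta\,{\rm tr}\,\Sigma+O(\eta^{1/4})$. Comparison with (3.8) gives $(\theta^*-\theta)\,{\rm tr}\,\Sigma=O(\eta^{1/4})$. ∎

### 3.2. Proof under condition (A)

Now the upper bound on $A$ is available only for sparse vectors. We construct two nearly $2K$-sparse random vectors, and apply the lower isometry bound to one and the upper bound to the other. Put $\kappa=L/\mu=43/7$ and $s_0=0.12$.

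**Step 1: the two vectors.** Each coordinate has parameters $\lambda,c,s$ determined by $\beta=\beta_i$. We often omit the index.

| Range of $\beta$ | $\lambda$ | $c$ | $s$ |
|---|---|---|---|
| $[0,0.09]$ | 0.05 | 0.43 | $c\sqrt\beta/2$ |
| $(0.09,0.36]$ | 0.16 | 0.46 | $c\sqrt\beta/2$ |
| $(0.36,0.49]$ | 0.20 | 0.49 | $c\sqrt\beta/2$ |
| $(0.49,0.6]$ | 0.20 | 0.55 | $c\sqrt\beta/2$ |
| $(0.6,1]$ | 0.20 | 0.80 | $s_0$ |
| $(1,\infty]$ | 0 | 1 | $s_0$ |

Define

$$
\bar w_i=\begin{cases}\lambda h_i,&x_i^*\ne0,\\(1-c)m_i,&x_i^*=0,\end{cases}
\qquad\bar v_i=\bar w_i+h_i+s_ig_i.
$$

An index with $0<\beta_i\le0.6$ is *regular* if $\sigma_i^2\ge\sqrt\eta\,\beta_i/K$, and *light* otherwise. By (3.4), the light indices have total variance at most $2\sqrt\eta$. For a regular or light index with $x_i^*=0$,
$$\bar v_i=-cm_iU_i,\qquad U_i=1-{\rm sign}(m_i)\frac{g_i}{2\sigma_i}.$$
Each $U_i$ is distributed as $U=1+\xi/2$.

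We next choose probabilities $p_i,q_i$.

- If $\beta_i>1$, put $p_i=1$ and $q_i=0$.
- If $\beta_i\le1$ and $x_i^*\ne0$, put $p_i=1$ and $q_i=2\lambda/(1+\lambda-c)$.
- If $\beta_i\le1$ and $x_i^*=0$, put $q_i=2\beta_i(1-c)/(1+\lambda-c)$. Put $p_i=\min\{1,\beta_i|U_i|/E|U|\}$ if $i$ is regular, and $p_i=\beta_i$ otherwise.

The table shows that all these numbers lie in $[0,1]$. Given $g$, independently set $v_i=\bar v_i/p_i$ with probability $p_i$ and $w_i=\bar w_i/q_i$ with probability $q_i$. Set them to zero otherwise. Then $E[v|g]=\bar v$ and $Ew=\bar w$.

**Step 2: sparsity.** Both $Ep_i$ and $q_i$ are known functions of $x_i^*$, bounded by one. Thus $K^{-1}\sum Ep_i$ and $K^{-1}\sum q_i$ define our fourth and fifth tests. By (3.4), their formal expectations at $\nu$ are at most $2$.

Let $N$ be the number of sampled coordinates in $v$, or in $w$. Calibration gives $EN\le(2+\eta)K$, and so $E\,{\rm Var}(N|g)=O(K)$. Also, by (3.6),
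$${\rm Var}\sum_ip_i=O(\eta)\sum_{i\ {\rm regular}}\frac{\beta_i^2}{\sigma_i^2}=O(\sqrt\eta K^2).$$
Thus $E(N-2K)_+^2=O(\sqrt\eta K^2)$ for both vectors.

Any vector $y$ supported on $N$ coordinates satisfies

$$
|y^T(G-I)y|\le\Big(0.72+\frac{2(N-2K)_+}{K}\Big)\|y\|^2.\tag{3.9}
$$

For $N>2K$, apply (A) to the restriction of $y$ to a uniformly random set of $2K$ of these coordinates. Let $\pi_1$ and $\pi_2$ be the inclusion probabilities of a single index and a pair. Averaging and using $|G_{ii}-1|\le0.72$ bounds the left side by $0.72(2\pi_1/\pi_2-1)\|y\|^2$. Since $\pi_1/\pi_2=(N-1)/(2K-1)$, (3.9) follows.

Conditional independence gives
$$E[(N-2K)_+\|v\|^2\mid g]\le\big(1+E[(N-2K)_+\mid g]\big)\,E[\|v\|^2\mid g].$$
The definitions give $E[\|v\|^2|g]=O(1+\|g\|^2)$. Both statements also hold for $w$. By (3.9) and the Cauchy–Schwarz inequality,

$$
E\|Av\|^2\ge\mu E\|v\|^2-O(\eta^{1/4}),\qquad E\|Aw\|^2\le LE\|w\|^2+O(\eta^{1/4}).\tag{3.10}
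$$

**Step 3: a separable inequality.** We have the identities

$$
E\|Av\|^2=\|A(\bar w+h)\|^2+E\|A(s\circ g)\|^2+\sum_iG_{ii}E(v_i^2-\bar v_i^2),
$$

$$
E\|Aw\|^2=\|A\bar w\|^2+\sum_iG_{ii}(Ew_i^2-\bar w_i^2).
$$

The second identity and (3.10) show that $\|A\bar w\|=O(1)$. Hence $\|A(\bar w+h)\|^2=\|A\bar w\|^2+O(\eta)$.

Write $s=(s-s_0e)+s_0e$. Apply (3.3) to the first part, noting that $G\circ mm^T\succeq0$, and apply (3.5) to the second. Since $s_i=s_0$ whenever $\beta_i>0.6$, we get
$$E\|A(s\circ g)\|^2\le L\sum_i(s_i-s_0)^2(\sigma_i^2+m_i^2)+O(\eta).$$
Put $\gamma_i=G_{ii}/\mu\in[1,\kappa]$. Combining these facts with (3.10) gives

$$
\sum_i\Psi_i\ge-O(\eta^{1/4}),\tag{3.11}
$$

where

$$
\Psi_i=(\kappa-\gamma_i)Ew_i^2+(\gamma_i-1)Ev_i^2-\gamma_i(E\bar v_i^2-\bar w_i^2)+\kappa(s_i-s_0)^2(\sigma_i^2+m_i^2).
$$

As a function of $x_i^*$, this has the form

$$
\Psi_i=\alpha_ih_i^2-s_i^2\sigma_i^2+F_i\mathbf 1_{\{x_i^*=0\}}+\kappa(s_i-s_0)^2(\sigma_i^2+m_i^2),
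$$

$$
\alpha_i=\tfrac12(\kappa-\gamma_i)\lambda(1+\lambda-c)+(\gamma_i-1)(1+\lambda)^2-\gamma_i(1+2\lambda).
$$

Checking $\gamma_i=1$ and $\gamma_i=\kappa$ shows that $\alpha_i\le-1$, because $\lambda\le0.2$ and $1+\lambda-c\le0.71$.

If $\beta_i=0$ or $\beta_i>1$, then $F_i=0$. Otherwise $F_i=O(\sigma_i^2)$, and the bounds $Ev_i^2\ge E\bar v_i^2$ and $Ew_i^2\ge\bar w_i^2$ give
$$F_i\ge\big(\kappa(1-c)^2-c^2-\alpha_i\big)m_i^2\ge0.$$
We may therefore replace the indicator by its quadratic majorant
$$\chi_i(x_i)=\left(\frac{\sigma_i^2-m_i(x_i-m_i)}{\sigma_i^2+m_i^2}\right)^2,$$
which equals one at $x_i=0$ and has expectation $1/(1+\beta_i)$ under $P_i$.

The resulting majorant of $\sum_i\Psi_i$ is our sixth test. Its quadratic coefficients are $O(1)$ and its $i$th linear coefficient is $O(\sigma_i)$, as required. Let $\bar\Psi_i$ be the formal expectation of its $i$th term. Calibration and (3.11) give

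$$
\sum_i\bar\Psi_i\ge-O(\eta^{1/4}).\tag{3.12}
$$

**Step 4: the scalar estimate.** We show that $\bar\Psi_i\le-0.003\sigma_i^2$ unless $i$ is light. For $\beta_i>1$ we have $\bar\Psi_i=-(1+s_0^2)\sigma_i^2$, and for $m_i=\sigma_i=0$ both sides vanish. For $0<\beta\le1$, substitution gives

$$
\begin{aligned}
\frac{(1+\beta)\bar\Psi_i}{\sigma_i^2}={}&\alpha_i+\tfrac12(\kappa-\gamma_i)(1-c)(1+\lambda-c)+(\gamma_i-1)H\\
&-\gamma_i\big((2c-1)\beta+s^2\big)-\beta s^2+\kappa(s-s_0)^2(1+\beta)^2,
\end{aligned}\tag{3.13}
$$

where $H\sigma_i^2$ is the value of $Ev_i^2$ when $x_i^*=0$. For $\beta=0$, the right side is an upper bound with any $H\ge0$. It is affine in $\gamma_i$, so it suffices to check $\gamma_i=\kappa$ and $\gamma_i=1$.

For a regular index,
$$H=c^2E\max\{|U|\,E|U|,\beta U^2\}\le c^2\big[(E|U|)^2+E(\beta U^2-|U|)_+\big].$$
Here $E|U|=1+E(\xi-2)_+<1.0085$, and
$$E(\beta U^2-|U|)_+=\sum_{t=2/\beta\pm2}E\Big[\tfrac12(\xi-t)_++\tfrac\beta4(\xi-t)_+^2\Big].$$
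This increases with $\beta$. It is below $0.005$ at $\beta=0.5$ and below $0.0265$ at $\beta=0.6$. Thus $H\le\Gamma c^2$, with $\Gamma=1.023$ in the first three rows of the table and $\Gamma=1.044$ in the fourth.

On any of these four intervals $[\beta_-,\beta_+]$, the values of (3.13) at $\gamma_i=\kappa$ and $\gamma_i=1$ are respectively at most

$$
f_1(\beta)=(\kappa-1)(\lambda^2+\Gamma c^2)-1-2\lambda+\kappa\beta\big(1-2c-\tfrac{c^2}4\big)+R(\beta),
$$

$$
f_2(\beta)=\tfrac{\kappa-1}2(1+\lambda-c)^2-1-2\lambda+\beta\big(1-2c-\tfrac{c^2}4\big)+R(\beta),
$$

where $R(\beta)=\kappa(1+\beta_+)^2(c\sqrt\beta/2-0.12)^2$. Both functions are convex in $\beta$. Their endpoint values have the following upper bounds.

| Interval | $f_1(\beta_-)$ | $f_1(\beta_+)$ | $f_2(\beta_-)$ | $f_2(\beta_+)$ |
|---|---|---|---|---|
| $[0,0.09]$ | −0.009 | −0.040 | −0.006 | −0.080 |
| $[0.09,0.36]$ | −0.030 | −0.011 | −0.028 | −0.046 |
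| $[0.36,0.49]$ | −0.009 | −0.015 | −0.108 | −0.087 |
| $[0.49,0.6]$ | −0.016 | −0.081 | −0.316 | −0.282 |

For $0.6<\beta\le1$, we have $H=c^2+s_0^2/\beta$, so (3.13) decreases in $\beta$. At $\beta=0.6$ it is below $-0.079$ for $\gamma_i=\kappa$ and below $-0.9$ for $\gamma_i=1$.

Since $1+\beta\le2$, the claim follows. Light indices satisfy $\bar\Psi_i=O(\sigma_i^2)$ and have total variance $O(\sqrt\eta)$. Hence (3.12) gives ${\rm tr}\,\Sigma=O(\eta^{1/4})$. This completes the proof of Theorem 3.1. ∎

## 4. SSC algorithm

Calibration cannot be checked, since $x^*$ is unknown. However, $O(\log n)$ corrections suffice to attain it, so all sequences of corrections can be tried. We describe the two subproblems and then the method.

### 4.1. The convex programming subproblem

For $\nu\in\mathcal C$, put $u=m-\hat x$ and
$$M=\begin{pmatrix}1&u^T\\u&\Sigma+uu^T\end{pmatrix}.$$
Let $\pi$ list the numbers $P_i(t)/K$ for all $i$ and all nonzero $t\in V_i$. The block diagonal matrix
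$$W(\nu)=\tfrac13\,{\rm Diag}\big(M,\ 2-{\rm tr}\,M,\ {\rm Diag}(\pi),\ 1-e^T\pi\big)$$
is affine in $\nu$, positive semidefinite and of trace one. Its order is $\bar n=O(n^2/\eta)$.

Since $\|m-\hat x\|\le1$, there is an absolute constant $\Lambda$ such that every test of Section 3 satisfies
$$|\varphi[\nu']-\varphi[\nu'']|\le\Lambda\|W(\nu')-W(\nu'')\|_*.$$
For an affine function $F$, the first subproblem is

$$
({\rm P}_F)\qquad\max_{\nu\in\mathcal C}\ F(\nu)-{\rm tr}\big(W(\nu)\log W(\nu)\big).
$$

These programs form a tree whose root has $F=0$. At a node with solution $\nu$, construct the tests of Theorem 3.1. The children have objectives $F\pm(\eta/\Lambda^2)\varphi[\cdot]$, one pair for each test. We stop at depth $T=\lceil5\Lambda^2\eta^{-2}\log\bar n\rceil$. There are at most $12^{T+1}$ nodes, which is polynomial in $n$ for fixed $\eta$.

### 4.2. The projection subproblem

Let $Y$ be the feasible set of (P), or the set of all $K$-sparse vectors. Write $\Pi_Y(m)$ for a nearest point of $Y$.

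For (P), it is given in [2, Section 4.2]. Select the at most $K$ largest positive values of $m_i^2-{\rm dist}(m_i,[a_i,b_i])^2$, project those coordinates onto their intervals, and set the rest to zero. For general sparse vectors it is hard thresholding.

**Algorithm 1 (SSC).** The input is $A,d,K,Y$ and a noise bound $\varepsilon>0$.

1. If $K<1/\eta$, solve least squares on every support of size $K$. If $n\le2K$, solve unconstrained least squares. In either case return the projection onto $Y$ of the best solution. Otherwise set $x=0$.
2. Put $R=\|Ax-d\|$. If $R\le\varepsilon/\eta$, return $x$.
3. Put $\Delta=2R/\sqrt\mu$. Build the tree for the estimate $\hat x=x/\Delta$ and the data $d/\Delta$.
4. Form $\Pi_Y(\Delta m)$ for the mean $m$ at each node. Replace $x$ by the candidate of least residual, and go to Step 2.

### 4.3. Convergence analysis

**Theorem 4.1.** *Assume (A) or (B), and let $\eta$ be a sufficiently small constant. If $x^*\in Y$ and $\|Ax^*-d\|\le\varepsilon$, then SSC returns $x\in Y$ with*
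$$\|x-x^*\|\le C\varepsilon.$$
*For rational data it runs in deterministic polynomial time. The constant $C$ and the degree of the polynomial are absolute under (A), and depend only on $\theta$ under (B).*

The proof needs one lemma.

**Lemma 4.2.** *Under (3.1), the solution at some node of the tree is calibrated for all its tests.*

*Proof.* Let $D(F)$ be the optimal value of $({\rm P}_F)$ minus $F(\nu^*)$. The entropy lies between $0$ and $\log\bar n$. Therefore $D(F)\ge0$ and $D(0)\le\log\bar n$.

By the quantum Pinsker inequality, entropy is $1$-strongly concave in the trace norm on positive semidefinite matrices of trace one. So if $\nu$ solves $({\rm P}_F)$, the objective at any $\nu'$ is below the optimum by at least $\frac12\|W(\nu')-W(\nu)\|_*^2$. It follows that
$$D(F+t\varphi[\cdot])\le D(F)+t\big(\varphi[\nu]-\varphi(x^*)\big)+\tfrac12t^2\Lambda^2.$$
If $\nu$ is not calibrated for $\varphi$, one of the choices $t=\pm\eta/\Lambda^2$ decreases $D$ by at least $\eta^2/(2\Lambda^2)$. This cannot happen $T$ times along a path. ∎

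**Proof of Theorem 4.1.** In the cases handled in Step 1, the error is at most $4\varepsilon/\sqrt\mu$. At any later iteration,

$$
\|x-x^*\|\le(R+\varepsilon)/\sqrt\mu.\tag{4.1}
$$

This gives the required bound when the method stops.

Otherwise $\varepsilon<\eta R$. After division by $\Delta$, the error is at most $(1+\eta)/2$ and the noise is at most $\eta/2$. Round $x^*/\Delta$ to the nearest multiples of $\eta/n$. This creates no new nonzero entries and moves the vector by at most $\eta/(2\sqrt n)$. The rounded vector therefore satisfies (3.1).

By Lemma 4.2 and Theorem 3.1, for small $\eta$ some node has $\|\Delta m-x^*\|\le R/10$. Since $x^*\in Y$, its projection is within $R/5$ of $x^*$. The residual of this candidate is at most
$$\sqrt L\,R/5+\eta R\le R/2.$$
Each iteration thus halves the residual, and there are $O(\log(2+\|d\|/\varepsilon))$ iterations.

It remains to account for finite precision. Mix $\nu^*$ with small positive masses at $0$ and at all grid vectors with one nonzero entry. This makes every inequality defining $\mathcal C$ strict. Hence $\mathcal C$ contains, relative to its defining equations, a ball whose radius has polynomial bit length. It also has an exact separation oracle.

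The ellipsoid method therefore returns, in polynomial time, a point of $\mathcal C$ whose matrix $W$ is within $\eta/(8\Lambda)$ of the optimal one in the trace norm. We construct the tests at this point and use the exact maximizer only in the analysis of $D$. Eigenvectors, angles, thresholds and test coefficients are needed only to inverse polynomial accuracy. With these approximations, Theorem 3.1 is unchanged apart from its constant. Each correction still decreases $D$ by $\eta^2/(4\Lambda^2)$, which suffices for the chosen depth. Finally, the slack in the estimates above allows us to round $\Delta$ and the candidate means to a fixed polynomial bit length. ∎

The gap between zero and the intervals turns this estimate into exact global optimization.

**Corollary 4.3.** *Assume (A) or (B), and put $a=\min_i a_i$. If some feasible point of (P) has residual at most $a/(2C)$, then a global minimizer of (P) can be computed in polynomial time.*

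*Proof.* Apply Theorem 4.1 with $\varepsilon=a/(2C)$, taking $x^*$ to be a global minimizer. Feasible points with different supports are at distance at least $a$. The output therefore has the support of $x^*$. On that support, (P) is a convex quadratic program. ∎

Likewise, any $K$-sparse solution of a rational system $Ax=d$ is recovered exactly in polynomial time, since its nonzero entries have polynomial bit length.

## 5. Hardness results

We now show that the conditions of Theorem 4.1 leave little room for improvement, assuming that a planted vector in a random subspace is hard to find.

A *smoothed profile* is obtained from a profile by multiplying $X$ by an independent variable uniform on $[1,1+\zeta]$, for some $\zeta>0$. The quantities $m$, $\sigma$ and $\theta(J,X)$ are defined as before.

Draw $n$ independent copies $(J_i,x_i^*)$, with conditional means $m_i$ and variances $\sigma_i^2$. Put $r=\lceil\gamma n\rceil$. Let $Z$ be the $n\times r$ matrix whose first column is $h=x^*-m$ and whose other entries are $\sigma_i\xi_{ij}$, with independent standard normal $\xi_{ij}$. Let $Q$ be a uniformly random orthogonal matrix of order $r$.

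**Conjecture 5.1.** *Fix a smoothed profile and $\gamma\in(0,1)$. Given $J_1,\dots,J_n$ and $ZQ$ to polynomially many bits, no polynomial-time algorithm finds a point within distance one of $x^*$ with probability at least $1/2$ for all large $n$.*

After the rows are standardized, this is non-Gaussian component analysis with finitely many known sample types and a number of samples linear in the dimension. Evidence comes from statistical query [7] and low-degree [15] lower bounds for related planted laws. Those results do not prove the conjecture. The smoothing matters because lattice methods solve certain discrete versions [18]. This is why our hard signals are semicontinuous, with $a_i<b_i$, rather than binary.

A related reduction, from sparse principal component analysis with a negative spike to sparse regression, appears in [12].

**Theorem 5.2.** *Assume Conjecture 5.1. No polynomial-time algorithm has the recovery guarantee of Theorem 4.1 in either of the following settings.*

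*(i) The matrix satisfies the inequalities in (B) with a fixed $\theta\in(\theta^*,1)$. This holds even if $|x_i^*|\in\{0\}\cup[a,b]$, for constants $0<a<b$ depending on $\theta$.*

*(ii) The matrix satisfies $\delta_{2K}\le\delta$ with a fixed $\delta\in((7+4\sqrt2)/17,1)$. This holds even if $x_i^*\in\{0\}\cup[a,b]$, for any fixed $0<a<b$.*

*Proof.* Let $\Pi$ be the orthogonal projector onto the range of $Z$, which is computable from $ZQ$. Put $K=\lceil\rho n+n^{2/3}\rceil$. We construct a matrix $A$ with $A\Pi=0$. Then $Ax^*=Am$, so the measurement $d=Am$ is known.

It suffices to show that $A$ satisfies the required condition with some slack. Rounding is absorbed by this slack and by $\varepsilon$, and recovery would then contradict the conjecture. All the following assertions, as well as $\|x^*\|_0\le K$, hold with probability tending to one as $n\to\infty$.

(i) Choose a profile with $\theta(J,X)<\theta$. Smoothing preserves $\rho$ and changes $Z_t$ by $O(\zeta)$ in $L^2$, uniformly in $t$, with a constant depending on the profile. So the inequality persists for small $\zeta$. The nonzero values of $|X|$ lie in a fixed interval $[a,b]$.

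By duality,
$$\sup_{0\le p\le1,\ Ep\le2\rho}E[pZ_t^2]=\min_{\tau\ge0}\big\{2\rho\tau+E(Z_t^2-\tau)_+\big\},$$
with a minimizer $\tau\le E\sigma^2/(2\rho)$. For a fixed unit vector $u$, the entries of $y=Zu$ are independent copies of $Z_t$, where $\cos t=u_1$. They are sub-Gaussian uniformly in $t$. Also,
$$\|y\|_{(2K)}^2\le2K\tau+\sum_i(y_i^2-\tau)_+.$$
For each $\epsilon>0$, Bernstein's inequality therefore gives
$$\big|\|y\|^2/n-E\sigma^2\big|\le\epsilon,\qquad\|y\|_{(2K)}^2/n\le\theta(J,X)E\sigma^2+\epsilon,$$
except with probability at most $4e^{-c_\epsilon n}$, for some $c_\epsilon>0$.

The unit sphere has an $\epsilon$-net of size at most $(3/\epsilon)^r$. Choose $\epsilon$ small and then $\gamma$ small. A union bound and the triangle inequality give
$$\|y\|_{(2K)}^2\le\theta'\|y\|^2$$
on the whole range of $Z$, for some $\theta'<\theta$. Equivalently, $\|\Pi v\|^2\le\theta'\|v\|^2$ for all $2K$-sparse $v$. Take $A=I-\Pi$.

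(ii) Let $J$ be constant, and let $X=a$ with probability $\rho$ and $X=0$ otherwise. Smooth with $\zeta=\min(\rho,b/a-1)$, and put $\gamma=\rho^2$. Here $o(1)$ denotes a quantity that tends to zero with $\rho$, for $n$ sufficiently large. If $S$ is the support of $x^*$, then
$$\big\|h/\|h\|-\mathbf 1_S/\sqrt K\big\|=o(1).$$

Let $\Pi_0$ project onto the span of the Gaussian columns. This is a uniformly random subspace independent of $h$, so
$$\|\Pi_0h\|\le2\rho\|h\|,\qquad\|\Pi_0e\|\le2\rho\sqrt n.$$
Concentration on the sphere, with a union bound over supports and nets, also gives
$$\|\Pi_0v\|=O\big(\sqrt{\rho\log(1/\rho)}\big)\|v\|$$
for all $2K$-sparse $v$.

The bound on $\Pi_0h$ implies $\|\Pi-\Pi_0-hh^T/\|h\|^2\|=O(\rho)$. Since $e^Th/n\to0$, we get $\|\Pi e\|=O(\rho\sqrt n)=o(1)\sqrt K$. Define
$$A_0=\begin{pmatrix}\sqrt2\,I\\e^T/\sqrt K\end{pmatrix}(I-\Pi).$$
Uniformly over $2K$-sparse $v$,

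$$
\|A_0v\|^2=2\|v\|^2-\frac2K(\mathbf 1_S^Tv)^2+\frac1K(e^Tv)^2+o(1)\|v\|^2.
$$

Consider a support of size $2K$ that meets $S$ in $tK$ indices, where $0\le t\le1$. On it, the eigenvalues of the main quadratic form are among
$$2,\qquad 3-t\pm\sqrt{2-(1-t)^2}.$$
All lie in $[2-\sqrt2,4]$. A scalar multiple of $A_0$ therefore has
$$\delta_{2K}\le\frac{2+\sqrt2}{6-\sqrt2}+o(1)=\frac{7+4\sqrt2}{17}+o(1).$$
Taking $\rho$ small completes the proof. ∎

## 6. Conclusion

We have combined projection onto the semicontinuous feasible set with successive calibration of a convex relaxation. The resulting method recovers sparse signals in polynomial time beyond both sharp limits of $\ell_1$ minimization. It also solves (P) globally when the noise is small relative to the lower bounds $a_i$.

Under Conjecture 5.1, $\theta^*$ is the exact computational threshold for matrices of spectral norm at most one. Under the same conjecture, the threshold for $\delta_{2K}$ lies between $0.72$ and $0.745$. Its exact value remains open, as do lower bounds under a worst-case assumption and a practical method with the same guarantees.
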